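# Sharp Breakdown Thresholds for Quantile-based Loss Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile-$k$-Loss SGD samples $k$ of $m$ component losses and takes a gradient step on a component from the lowest $q$-fraction of the sample. We determine how many corrupted components it tolerates in the model of Haddock, Ma and Rebrova. For fixed $q$, $k\le m/2$ and condition number $\kappa$, the answer is of order
$$\min\Big\{k,\ \frac m\kappa+\frac{m}{\kappa^{1/2}k^{1/4}}\Big\},$$
whereas the earlier guarantee covers $O(k/\kappa)$ corruptions. A constant factor below this level, the method converges linearly. A constant factor above it, a single two-dimensional problem makes the iterates diverge almost surely for every constant step size. For small steps, when the $k^{-1/4}$ term governs, we also find the exact constant at the transition. Robustness is therefore not monotone in the sample size: screening more losses can turn convergence into divergence. The best tuning tolerates $\Theta(m/\kappa+m^{4/5}\kappa^{-2/5})$ outliers.

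## 1 Introduction

Consider losses $f_1,\dots,f_m$ on $\mathbb R^n$ whose indices are split, in an unknown way, into a good set $G$ and a set $O$ of at most $s$ outliers. The good losses share a minimizer $\mathbf x^*$, which we wish to find. Haddock, Ma and Rebrova [1] proposed *Quantile-$k$-Loss SGD* (Q$k$L-SGD) for this task. At iteration $t$, the method draws a uniform $k$-subset $S_t\subseteq[m]$ and forms the set $B_t$ of sampled indices whose loss at $\mathbf x_t$ is at most the $qk$-th smallest sampled loss. It then picks $i_t$ uniformly from $B_t$ and sets
$$\mathbf x_{t+1}=\mathbf x_t-\eta\nabla f_{i_t}(\mathbf x_t).$$

Theorem 1 of [1] gives linear convergence under a structural condition. Suppose the components have a common smoothness constant $L$, the subset strong-convexity constant is $\mu$, and $\kappa=L/\mu$. Their condition then forces $s<qk/\kappa$, which is most generous at $k=m$. We ask how far this guarantee can be improved.

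The answer depends on the *fluctuation* of the sampled quantile. The method effectively accepts components up to a random rank in the sorted list of all $m$ losses. This rank has mean and variance
$$N:=qm,\qquad \sigma^2:=q(1-q)\frac{m(m-k)}{k+1}.$$
Heuristically, at unit distance from $\mathbf x^*$, an outlier with loss $a$ can push outward with force $\sqrt{2La}$. If it is often accepted, then so are about $\sigma$ good components with larger loss, and each pulls inward with force at least $a$. Requiring $s\sqrt{La}\lesssim N\mu+\sigma a$ for all $a\le L$ suggests the threshold
$$s_*:=\max\Big\{\frac N\kappa,\ \sqrt{\frac{N\sigma}{\kappa}}\Big\}.$$
We prove that this is the correct threshold. Our contributions are the following.

- **Convergence below the threshold.** The method converges linearly when $s\le\min\{(1-q)k,\ s_*/24\}$ (Theorem 1). The sample-size requirement no longer involves $\kappa$, and it cannot be weakened.
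- **Divergence above the threshold.** With $O(1+s_*)$ outliers, the iterates can escape to infinity exponentially fast, almost surely, for every constant step size (Theorem 2). The same number of outliers traps small-step iterations on a least-squares problem (Proposition 1).
- **The exact constant.** For small steps, when the second term in $s_*$ dominates, linear convergence turns into divergence at $(c_*+o(1))s_*$ outliers, where $c_*\approx1.708$ (Theorem 3).
- **The optimal tuning.** Order $m/\kappa+m^{4/5}\kappa^{-2/5}$ outliers can be tolerated, using a sample size of that same order, and no tuning with $qm>2$ does better (Corollary 2).

Section 1.1 discusses earlier work, and Section 2 states the model. Sections 2.1–2.3 prove the three theorems, and Section 2.4 draws the consequences for $q$ and $k$. Section 3 concludes.

### 1.1 Background and related work

**Loss-based selection in SGD.** The closest work is [1], from which we take the algorithm, the model, and the separate treatment of good and corrupted steps. Shah, Wu and Sanghavi [2] study the case $q=1/k$ through its rank-dependent sampling probabilities and show that it can have bad local minima. Kawaguchi and Lu [3] compute the analogous rank weights when the largest losses in a batch are selected. Our key estimate compares the weight of one rank with the total weight of the ranks above it.

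**Quantile randomized Kaczmarz.** Quantile screening for corrupted linear systems was analyzed in [4, 5], and with subsampling in [6]. Cai, Chen, Ma and Wu [7] determine the order of the sample size needed over a finite horizon. Battaglia et al. [8] give explicit admissible corruption levels for streaming systems, and [9] modifies the algorithm to converge over an infinite horizon with small samples. The analyses in [7, 8] treat the fluctuation of the sampled quantile as an error to be controlled. Here it is a source of robustness.

**Transport by state-dependent noise.** Noise whose strength depends on position can move a particle against a mean force, as described by Landauer [10] and Büttiker [11]. Our divergent examples realize this ratchet effect with SGD noise. Ziyin et al. [12] give other examples in which SGD noise overrides the loss landscape.

### 1.2 Notation

Throughout, $\ell:=qk$ is an integer with $1\le\ell<k\le m$, and $\kappa\ge1$. From the definitions,
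$$\sigma\le N/\sqrt\ell,\qquad s_*\le N/\sqrt\kappa. \tag{1}$$
At a point $\mathbf x$, the *rank* of an index $i$ is $1+|\{j:f_j(\mathbf x)<f_i(\mathbf x)\}|$, and $p_i$ is the probability that $i$ is selected. We write $y_+=\max\{y,0\}$ and $y_-=(-y)_+$. The standard normal tail function is $\bar\Phi$, and $\Lambda(\zeta):=\int_\zeta^\infty\bar\Phi$.

## 2 Framework: the breakdown number of Q$k$L-SGD

We use Assumption 2 of [1], with a common smoothness constant.

**Assumption 1 (Model setting).** There are at most $s$ outliers, and the following hold.

I. **Smoothness.** Every $f_i$ is nonnegative and has an $L$-Lipschitz gradient.

II. **Interpolation.** Every good $f_i$ is convex and vanishes at $\mathbf x^*$.

III. **Subset curvature.** The average of any $r$ or more good components is $\mu$-strongly convex.

As in [1], outliers need not be convex. The *breakdown number* is the largest $s$ such that, on every such problem, some constant step size gives $\mathbf x_t\to\mathbf x^*$ in probability from every starting point.

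Let $R$ be the $\ell$-th smallest element of a uniform $(k-1)$-subset of $[m-1]$. It has the negative hypergeometric law
$$\mathbb P(R=v)=\binom{v-1}{\ell-1}\binom{m-1-v}{k-1-\ell}\Big/\binom{m-1}{k-1},$$
with mean $N$ and variance $\sigma^2$. This law is log-concave, because both factors in the numerator are. Define
$$w_u:=\frac{\mathbb P(R\ge u)}N,\qquad W_u:=\sum_{v\ge u}w_v=\frac{\mathbb E(R-u+1)_+}{N}.$$

**Lemma 1 (Rank weights).** *Let $i$ have rank $u$ at $\mathbf x$.*

*(a) We have $qw_u\le p_i\le w_u\le1/N$. If all losses are distinct, then $p_i=w_u$.*

*(b) The indices with loss at least $f_i(\mathbf x)$ have total probability at least $W_u$.*

*(c) If $\mathbb P(R=v)\le M$ for all $v\ge u$, then $w_u^2\le2MW_u/N$. When $\sigma>0$, one may always take $M=1/\sigma$.*

*Proof.* The index $i$ is accepted exactly when it is sampled and at most $\ell-1$ sampled indices have strictly smaller loss. This has probability $(k/m)\mathbb P(R\ge u)=\ell w_u$. Since $\ell\le|B_t|\le k$, with $|B_t|=\ell$ in the absence of ties, (a) follows.

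For (b), first break ties by index and accept exactly $\ell$ indices. The probability in question is then $W_u$. Restoring ties adds only indices whose loss is the largest accepted value, which cannot decrease this probability.

For (c), sum $w_v^2-w_{v+1}^2\le2w_vM/N$ over $v\ge u$. The last claim follows from [13, Theorem 1.1], which states that every discrete log-concave $X$ satisfies $\max_v\mathbb P(X=v)\le2/\sqrt{1+4\operatorname{Var}X}$. ∎

### 2.1 Analysis for the number of corruptions below the threshold

**Theorem 1.** *Suppose Assumption 1 holds with $r\le\max\{\lceil N/2\rceil,\ \ell-s\}$ and*
$$s\le k-\ell,\qquad s\le s_*/24.$$
*Then, for every $0<\eta\le1/L$,*
$$\mathbb E\|\mathbf x_t-\mathbf x^*\|^2\le(1-\eta\mu/6)^t\,\|\mathbf x_0-\mathbf x^*\|^2.$$

The case $r\le\ell-s$ is the curvature hypothesis of [1]. The alternative allows $r$ to be much larger than $k$.

The proof uses two lemmas. If $s\le k-\ell$, every sample contains at least $\ell$ good indices. Hence no accepted loss exceeds the largest good loss, and in particular the method does not move from $\mathbf x^*$. Fix $\mathbf x\ne\mathbf x^*$, put $D=\|\mathbf x-\mathbf x^*\|$, and define
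$$a_i:=\frac{f_i(\mathbf x)}{D^2},\quad g_i:=\frac{\langle\nabla f_i(\mathbf x),\mathbf x-\mathbf x^*\rangle}{D^2},\quad P:=\sum_{i\in G}p_ig_i,\quad U:=\sum_{i\in O}p_i\sqrt{2La_i}.$$
Thus $P$ measures the inward pull and $U$ bounds the outward push. For good $i$, convexity and smoothness give $0\le a_i\le\min\{g_i,L/2\}$. Consequently $a_i\le L/2$ for every index with $p_i>0$.

**Lemma 2.** *If $s\le k-\ell$, then*
$$\mathbb E\big[\|\mathbf x_{t+1}-\mathbf x^*\|^2\mid\mathbf x_t=\mathbf x\big]\le\big(1-\eta(2-\eta L)P+\eta(2+\eta L)U\big)D^2.$$

*Proof.* For good $i$, co-coercivity gives $\|\nabla f_i(\mathbf x)\|^2\le Lg_iD^2$. For an outlier with $p_i>0$, the standard inequality $\|\nabla f\|^2\le2Lf$ for nonnegative smooth functions gives $\|\nabla f_i(\mathbf x)\|\le\sqrt{2La_i}\,D\le LD$. Expand the square and average over $i$. ∎

The next lemma bounds the push of an outlier by the pull of the good components ranked above it.

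**Lemma 3.** *Suppose $s\le k-\ell$. Let $i$ be an outlier of rank $u$ with $p_i>0$, and let $T_i$ be the total probability of the good indices $j$ with $a_j\ge a_i$. Then $T_i\ge W_u-sw_u$. With $M$ as in Lemma 1(c) and $\lambda:=s^2LM/N$,*
$$s\,p_i\sqrt{2La_i}\le2\sqrt{\lambda P}+2\lambda.$$

*Proof.* Each outlier with loss at least $f_i(\mathbf x)$ has probability at most $w_u$, so Lemma 1(b) gives the first claim. Lemma 1(c) now yields $w_u^2\le(2M/N)(T_i+sw_u)$, and hence
$$p_i\le w_u\le\sqrt{2MT_i/N}+2Ms/N.$$
Multiply by $s\sqrt{2La_i}$. Use $a_iT_i\le P$ in the first term and $a_i\le L/2$ in the second. ∎

*Proof of Theorem 1.*

**Step 1 (The pull).** By Assumption 1.III, fewer than $r$ good indices have $g_i<\mu$. Since $p_i\le1/N$,
$$\sum_{i\in G:\ g_i\ge\mu}p_i\ge1-\frac{s+r-1}N. \tag{2}$$
By (1), $s\le N/24$. Thus $P\ge\mu/3$ if $r\le\lceil N/2\rceil$. If instead $r\le\ell-s$, every accepted set contains at least $r$ good indices, and their average $g_i$ is at least $\mu$. Then $P\ge\mu(1-s/N)\ge\mu/3$.

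**Step 2 (The push).** If $s\le N/(24\kappa)$, then $U\le sL/N\le P/8$. Otherwise $\sigma>0$ and $s^2\le N\sigma/(576\kappa)$. Taking $M=1/\sigma$ gives $\lambda\le\mu/576\le P/192$, so Lemma 3 yields
$$U\le\Big(\frac2{\sqrt{192}}+\frac1{96}\Big)P\le\frac P6.$$

**Step 3 (Contraction).** The factor in Lemma 2 is at most $1-\eta P+3\eta U\le1-\eta\mu/6$. Iterating proves the theorem. ∎

**Remark 1.** The condition $s\le k-\ell$ is necessary whenever $N>1$, by the familiar obstruction of a mostly corrupted sample [1, 7]. Take $k-\ell+1$ outliers $\mu(x-1)^2/2$, and let the other losses be $\mu x^2/2$. With probability at least $1/\binom mk$, the sample contains fewer than $\ell$ good indices. An outlier is then selected with conditional probability at least $1/k$, in which case $x_{t+1}-(1-\eta\mu)x_t=\eta\mu$. This rules out $x_t\to0$ in probability.

### 2.2 Analysis for the number of corruptions above the threshold

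**Theorem 2.** *There is an absolute constant $C$ with the following property. If $\kappa\ge C$ and $N>2$, there is a problem on $\mathbb R^2$ satisfying Assumption 1, with $r=1$ and at most $\max\{2,Cs_*\}$ outliers, on which*
$$\liminf_{t\to\infty}\frac1t\log\|\mathbf x_t-\mathbf x^*\|>0\quad\text{almost surely}$$
*for every $\eta>0$ and every $\mathbf x_0$ with both coordinates nonzero.*

A nonnegative loss cannot keep decreasing, so an outlier must alternate between pushing outward and inward. We arrange for the noise to be weak where all outliers push outward and strong elsewhere. The next lemma, a discrete version of the scale-function argument for diffusions, turns this asymmetry into transport. For $\theta\ne0$, write
$$\psi_\theta(y):=\int_0^ye^{-\theta v}\,dv=\frac{1-e^{-\theta y}}\theta.$$

**Lemma 4 (Ratchet).** *Let $(z_t)$ be a Markov chain on $\mathbb R$ with increments $\Delta\cdot Y$, where $\Delta>0$ is a constant and $\Delta|Y|\le\rho$. Let $\mathcal E$ be a closed periodic set of density at least $\alpha>0$, and let $0<\theta_-\le\alpha\theta_+$. Suppose*
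$$\inf_{z\in\mathbb R}\mathbb E_z\psi_{-\theta_-}(Y)>0,\qquad\inf_{\operatorname{dist}(z,\mathcal E)\le\rho}\mathbb E_z\psi_{\theta_+}(Y)>0.$$
*Then $\liminf z_t/t>0$ almost surely.*

*Proof.* Let $\Theta$ be an antiderivative of the function equal to $\theta_+/\Delta$ on $\mathcal E$ and to $-\theta_-/\Delta$ elsewhere. Its mean slope $\bar\theta$ is positive. Therefore $H(z):=\int_z^\infty e^{-\Theta}$ is finite, and $e^\Theta H$ is positive, continuous and periodic.

If $\Theta'\le\theta/\Delta$ almost everywhere on $[z-\rho,z+\rho]$, then
$$H(z)-H(z+\Delta Y)=\Delta e^{-\Theta(z)}\int_0^Ye^{\Theta(z)-\Theta(z+\Delta v)}dv\ge\Delta e^{-\Theta(z)}\psi_\theta(Y).$$
Indeed, the integrand is at least $e^{-\theta v}$ for $v\ge0$ and at most $e^{-\theta v}$ for $v\le0$. Take $\theta=\theta_+$ within distance $\rho$ of $\mathcal E$, and $\theta=-\theta_-$ elsewhere. The hypotheses give $\mathbb E_zH(z_1)\le(1-c_0)H(z)$ for all $z$, with some $c_0\in(0,1)$.

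By Markov's inequality and Borel–Cantelli, almost surely $H(z_t)\le(1-c_0/2)^t$ for all large $t$. Since $\log H(z)+\bar\theta z$ is bounded, the claim follows. ∎

In all constructions we rescale so that $L=1$ and $\mu=1/\kappa$. Given $a,\omega>0$, put $z=\omega\log|x|$ and $b=a\omega$. We use losses of the form $f(x)=ax^2h(z)$, with $f(0)=0$, where $h$ is periodic with Lipschitz derivative. Then $f'$ is continuous, and
$$V:=-\frac{f'(x)}{bx}=-h'-\frac{2h}\omega,\qquad f''=a\omega^2\Big(h''+\frac{3h'}\omega+\frac{2h}{\omega^2}\Big)\ \text{ a.e.} \tag{3}$$
A step on $f$ multiplies $x$ by $1+\eta bV$. If $\eta b|V|\le1/2$, it changes $z$ by $\Delta Y$, where
$$\Delta=\eta a\omega^2,\qquad Y=\frac{\log(1+\eta bV)}{\eta b},\qquad|Y-V|\le\eta bV^2. \tag{4}$$
Finally, fix a smooth $1$-periodic function $\phi:\mathbb R\to[0,1]$ with $\phi'=-1$ on $[0,3/4]$, and an integer $J\ge1$ bounding $|\phi'|$ and $|\phi''|$.

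*Proof of Theorem 2.*

**Step 1 (Construction).** Let $\varepsilon>0$ be a small absolute constant, and take $C=64\varepsilon^{-4}$. Set
$$\delta=\frac N{\kappa s_*},\quad a=\min\{\varepsilon,\delta\}^2,\quad\omega=\frac1{16J\sqrt a},\quad\nu=\Big\lceil\frac{s_*}{\varepsilon^2}\Big\rceil,\quad p=\frac\nu N,\quad u=\Big\lceil N-\frac\sigma2\Big\rceil.$$
We have $\kappa^{-1/2}\le\delta\le1$, $\sqrt a\ge\varepsilon\delta$ and $s_*^2\ge N\sigma/\kappa$. It follows that
$$\mu\le a\le\varepsilon^2,\qquad a\sigma/N\le\mu,\qquad\mu\le\varepsilon p\sqrt a. \tag{5}$$
Either $\nu=1$, or $2\nu\le4s_*/\varepsilon^2\le N/2$ by (1). Since $u\ge N/2>1$, both cases give $2\nu\le u$ and $2\nu\le\max\{2,Cs_*\}$. Also $u\le\lceil N\rceil<m$.

Choose distinct constants $c_i$ and define the following losses.

| Number | Type | Loss | Range of $c_i$ |
|---|---|---|---|
| $u-2\nu$ | good | $c_i\mu x^2$ | $(1/2,1)$ |
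| $\nu$ | outlier | $ax^2(c_i+\phi(z))$ | $(1,2)$ |
| $\nu$ | outlier | $ax^2(c_i+\phi(z+1/2))$ | $(3,4)$ |
| $m-u$ | good | $c_iax^2$ | $(5,6)$ |

Add $y^2/2$ to every loss, where $y$ is the second coordinate. For small $\varepsilon$ we have $\omega\ge20$, and (3) shows that Assumption 1 holds with $r=1$ and $\mathbf x^*=0$. If $\eta>2$, then $y_t=(1-\eta)^ty_0$ diverges exponentially. Assume from now on that $\eta\le2$.

**Step 2 (Selection probabilities).** For $x\ne0$, the losses are distinct and the four blocks are ordered as in the table. Cantelli's inequality gives $\mathbb P(R\ge u)\ge1/5$, which is trivial if $\sigma=0$. Hence each outlier block has probability between $p/5$ and $p$.

The last block has probability
$$W_{u+1}\le\frac{\sigma/2+\mathbb E(R-N)_+}N\le\frac\sigma N.$$
By (5), with derivatives taken in $x$,
$$\sum_{i\in G}p_i\frac{f_i'(x)}x\le2\mu+\frac{12a\sigma}N\le14\mu\le14\varepsilon p\sqrt a. \tag{6}$$

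**Step 3 (Increments).** By (3), every outlier has $|V|\le2J$, and $V\ge1/2$ wherever its copy of $\phi$ has slope $-1$. At every $z$, at least one outlier block has this slope. For $z\in[0,1/4]+\mathbb Z$, both do. Good components have $|V|\le12/\omega$, and by (6) they contribute at most $224J\varepsilon p$ to $\mathbb E_z|V|$.

By (4), $Y$ lies between $V/2$ and $3V/2$, and $\Delta|Y|\le1/16$. For small $\varepsilon$ we conclude that, at every $z$,
$$\mathbb P_z(Y\ge1/4)\ge p/5,\qquad\mathbb E_zY_-\le7Jp.$$
For $z\in[0,1/4]+\mathbb Z$, only good components move inward, so
$$Y\ge-288J\varepsilon,\qquad\mathbb E_zY_-\le336J\varepsilon p.$$

**Step 4 (Divergence).** Take $\mathcal E=[1/16,3/16]+\mathbb Z$, $\rho=1/16$ and $\alpha=1/8$. Choose $\theta_-$, depending only on $J$, such that $\psi_{-\theta_-}(1/4)\ge40J$. Since $\psi_{-\theta_-}(y)\ge y$,
$$\mathbb E_z\psi_{-\theta_-}(Y)\ge8Jp-7Jp>0.$$
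Let $\theta_+=8\theta_-$. We have $\psi_{\theta_+}(y)\ge2y$ on $[-1/\theta_+,0]$. If $\varepsilon$ is small enough in terms of $J$, then for $z\in[0,1/4]+\mathbb Z$,
$$\mathbb E_z\psi_{\theta_+}(Y)\ge p\big(\psi_{\theta_+}(1/4)/5-672J\varepsilon\big)>0.$$
Lemma 4 completes the proof. ∎

In this example, even the outliers have $\mathbf x^*$ as their unique global minimizer. They are nonconvex, but the rate in Theorem 1 fails at the same scale for convex outliers too.

**Proposition 1 (Least-squares outliers).** *Under the hypotheses of Theorem 2, there is a one-dimensional least-squares problem satisfying Assumption 1, with $r=1$, $x^*=0$ and at most $\max\{2,Cs_*\}$ outliers, such that for $x_0=1$ and every $0<\eta\le1/L$,*
$$\mathbb P\Big(\min_{t\le T}x_t\le\tfrac12\Big)\le2(T+1)\,e^{-1/(100\eta L)}.$$

*Proof.* In the preceding construction, drop $y$ and replace the outliers by $c_i(x-1)^2/2$, with distinct $c_i\in(1/2,1)$. On $I=[1-3\sqrt a,\ 1-2\sqrt a]$ their losses lie in $(a,9a/2)$, so they still lie between the two good blocks. Their derivatives lie in $[-3\sqrt a,-\sqrt a]$. By (6), for small $\varepsilon$ and $x\in I$,
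$$\sum_ip_if_i'(x)\le-p\sqrt a/5,\qquad\sum_ip_if_i'(x)^2\le19pa.$$
Let $\theta=1/(100\sqrt a)$ and $H(x)=\exp(-\theta(x-1+3\sqrt a)/\eta)$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives $\mathbb E_xH(x_1)\le H(x)$ on $I$.

Every update map is nondecreasing in $x$. A step from the right of $I$ therefore lands at or above $1-2\sqrt a-12\eta a$, where $H\le2e^{-1/(100\eta)}$. Stop the chain when it first lies to the left of $I$, where $H\ge1$. At time $T$, the stopped chain has $\mathbb EH\le2(T+1)e^{-1/(100\eta)}$, and Markov's inequality gives the claim. ∎

### 2.3 Analysis at the threshold

We now identify the constant at the transition. Define
$$c_*:=\min_{\zeta\in\mathbb R}\frac{\sqrt{2\Lambda(\zeta)}}{\bar\Phi(\zeta)}.$$
The ratio tends to infinity at both ends, so the minimum is attained at some $\zeta_*$. Numerically, $\zeta_*\approx-0.55$ and $c_*\approx1.708$.

**Theorem 3.** *Fix $q\in(0,1)$ and $c>0$. Consider a sequence of parameters with*
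$$k\to\infty,\quad m-k\to\infty,\quad r=o(m),\quad\kappa\sigma/N\to\infty,\quad s_*\to\infty,\quad s/s_*\to c.$$
*There is $\eta_0=\eta_0(q,c)>0$ such that the following hold far enough along the sequence.*

*(a) If $c<c_*$ and $s\le k-\ell$, then on every problem satisfying Assumption 1, and for every $0<\eta\le\eta_0/L$,*
$$\mathbb E\|\mathbf x_t-\mathbf x^*\|^2\le(1-\eta_0\eta\mu)^t\|\mathbf x_0-\mathbf x^*\|^2.$$

*(b) If $c>c_*$, there is a one-dimensional problem satisfying Assumption 1 on which the iterates diverge exponentially, almost surely, for every $0<\eta\le\eta_0/L$ and every $x_0\ne x^*$.*

For example, the hypotheses hold with $q=1/2$, $k=m/2$, $\kappa=m$ and $r=1$, where $s_*\sim m^{1/4}/2$.

*Proof.*

**Step 1 (Normal approximation).** Eventually $s_*=\sqrt{N\sigma/\kappa}$. Moreover $\sigma\to\infty$, $\sigma=o(N)$ and $s=o(\sigma)$.

We have $\mathbb P(R\ge u)=\mathbb P(X\le\ell-1)$, where $X$ counts the elements of the random $(k-1)$-subset that lie in $[u-1]$. For fixed $\zeta$ and $u=N+\zeta\sigma+O(1)$,
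$$\mathbb EX=\ell+\zeta\sigma k/m+O(1),\qquad\operatorname{Var}X\sim(\sigma k/m)^2\to\infty.$$
Hypergeometric variables with diverging variance are asymptotically normal [14]. Hence $(R-N)/\sigma$ converges to a standard normal variable. Its second moment is $1$, so the convergence also holds in the $1$-Wasserstein distance. With $\zeta_u=(u-N)/\sigma$, we obtain, uniformly in $u$,
$$Nw_u=\bar\Phi(\zeta_u)+o(1),\qquad NW_u/\sigma=\Lambda(\zeta_u)+o(1). \tag{7}$$

**Step 2 (Proof of (a)).** Put $\gamma=\max\{c/c_*,1/2\}$. We show, uniformly over problems and points, that every outlier with $p_i>0$ satisfies
$$s\,p_i\sqrt{2La_i}\le(\gamma+o(1))P. \tag{8}$$
For good $j$ we have $g_j\ge\mu\mathbf 1\{g_j\ge\mu\}+(a_i-\mu)_+\mathbf 1\{a_j\ge a_i\}$. By (2),
$$P\ge(1-o(1))\mu+(a_i-\mu)_+T_i. \tag{9}$$
Let $u$ be the rank of $i$, and fix a large constant $Z>9$.

*Suppose $\zeta_u\ge Z$.* By Chebyshev's inequality, some integer $v_0\le N+2\sigma$ has $\mathbb P(R=v_0)\ge1/(7\sigma)$. For $v\ge u$, the interval $[v_0,v]$ contains at least $(Z-2)\sigma$ integers. By unimodality, each has probability at least the smaller of the two endpoint probabilities. This forces $\mathbb P(R=v)\le1/((Z-2)\sigma)$. Lemma 3 thus applies with $\lambda=(c^2+o(1))\mu/(Z-2)$. For large $Z$, it bounds the left side of (8) by $P/2$.

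*Suppose $\zeta_u<Z$.* Lemma 3 and (7) give $T_i\ge(\Lambda(\zeta_u)-o(1))\sigma/N$, where $\Lambda(\zeta_u)\ge\Lambda(Z)>0$. Therefore
$$\frac{s^2w_u^2L}{2T_i}\le\Big(\frac{c^2\bar\Phi(\zeta_u)^2}{2\Lambda(\zeta_u)}+o(1)\Big)\mu\le(\gamma^2+o(1))\mu.$$
By the AM–GM inequality,
$$sw_u\sqrt{2L(a_i-\mu)_+}\le(\gamma+o(1))\big(\mu+(a_i-\mu)_+T_i\big).$$
Also $sw_u\sqrt{2L\mu}=O(\mu\sqrt{\sigma/N})=o(\mu)$. Together with (9), this proves (8).

Thus $U\le(\gamma+o(1))P$. Lemma 2 and (9) now give (a) with $\eta_0=(1-\gamma)/2$.

**Step 3 (Construction for (b)).** Most outliers will attain near-equality in Step 2 on a periodic set. A small fraction will make rare, large steps that carry the iterate across the rest of the line.

Write $\Lambda_*=\Lambda(\zeta_*)$ and $\bar\Phi_*=\bar\Phi(\zeta_*)$. We choose a small constant $\varepsilon$, and then a large constant $K\in4\mathbb N$. All $o(1)$ terms refer to fixed $\varepsilon$ and $K$, and are uniform in $x\neq0$ and $\eta\le1$. Define $Z$ by $K^2\Lambda(Z)=\varepsilon\Lambda_*$, and set
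$$a=\frac{\mu N}{\sigma\Lambda_*},\quad p=\frac sN,\quad\nu=\lfloor\varepsilon s\rfloor,\quad u=\lfloor N+\zeta_*\sigma\rfloor,\quad u'=\lfloor N+Z\sigma\rfloor.$$
Then $a\to0$, $a/\mu\to\infty$ and $p\to0$. Choose $\omega\sim(1-\varepsilon)/\sqrt a$ such that $2\pi\omega/\varepsilon$ is a multiple of $8JK$. With $b=a\omega$,
$$\frac\mu b=\frac{c_*\bar\Phi_*}{\sqrt2\,c\,(1-\varepsilon)}\,p\,(1+o(1)). \tag{10}$$

Let $\chi$ be the $8$-periodic function equal to $z^2/2$ on $[-2,2]$ and to $4-(z-4)^2/2$ on $[2,6]$. Let $\Xi(\tau)=-\frac{1-\varepsilon}\varepsilon\sin(\varepsilon\tau)$, where $\tau=\log|x|$. Choose distinct $c_i\in(1,1+1/m)$, and define six blocks.

| Block | Number | Type | Loss |
|---|---|---|---|
| 1 | $u-s$ | good | $c_i\mu x^2/2$ |
| 2 | $s-2\nu$ | outlier | $c_iax^2\chi(z)$ |
| 3 | $u'-u$ | good | $c_iax^2e^{\Xi(\tau)}$ |
| 4 | $\nu$ | outlier | $K^2ax^2\big(c_i+\phi(\frac z{8JK})\big)$ |
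| 5 | $\nu$ | outlier | $K^2ax^2\big(c_i+2+\phi(\frac z{8JK}+\frac12)\big)$ |
| 6 | $m-u'$ | good | $6c_iK^2ax^2$ |

By (3), the outliers are eventually $1$-smooth. In block 3,
$$f_i'/x=c_iae^\Xi(2+\Xi'),\qquad f_i''=c_iae^\Xi\big((1+\Xi')(2+\Xi')+\Xi''\big).$$
The last bracket is at least $2\varepsilon^2$. Hence $f_i''\asymp a$ in blocks 3 and 6, and Assumption 1 eventually holds with $r=1$.

For large $K$ and every $x\ne0$, blocks 4, 5 and 6 occupy the top ranks in that order. Block 3 lies above block 1, and its losses are distinct. By Lemma 1(a) and (7), blocks 3 and 6 have probabilities at most
$$W_{u-s+1}=(1+o(1))\frac\mu a\qquad\text{and}\qquad W_{u'+1}=(\varepsilon+o(1))\frac\mu{K^2a}, \tag{11}$$
respectively. For large $K$ we have $Z\ge1$, and so $\bar\Phi(Z)\ge\Lambda(Z)$. Each of blocks 4 and 5 then has probability at least
$$q\nu w_{u'}\ge\frac{q\varepsilon^2\Lambda_*}{2K^2}\,p. \tag{12}$$

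Since $b\to0$, (4) gives $Y=(1+o(1))V$. By (3), (10) and (11), blocks 1, 2, 3 and 6 have $|Y|\le3$ and contribute at most $Ap$ to $\mathbb E_z|Y|$. Here $A$ depends on $\varepsilon$ but not on $K$.

**Step 4 (The favorable set).** Let $\mathcal E^+$ be the set of $z$ satisfying all three conditions
$$z\in[-\sqrt2+\varepsilon,\,-\sqrt2+4\varepsilon]+8\mathbb Z,\qquad z\in[0,2JK]+8JK\mathbb Z,\qquad\frac z\omega\in\Big[-\frac\varepsilon2,\frac\varepsilon2\Big]+\frac{2\pi}\varepsilon\mathbb Z.$$
Let $\mathcal E=\{z:[z-\varepsilon,z+\varepsilon]\subseteq\mathcal E^+\}$. This set is closed and periodic. As $\omega\to\infty$, its density tends to $\frac\varepsilon8\cdot\frac14\cdot\frac{\varepsilon^2}{2\pi}$, so we may take $\alpha=\varepsilon^3/300$.

On $\mathcal E^+$, for small $\varepsilon$,
$$\tfrac12\le\chi\le1-\varepsilon,\qquad-\chi'\ge\sqrt2-4\varepsilon,\qquad e^\Xi\ge1-\tfrac\varepsilon2,\qquad e^\Xi(2+\Xi')\le1+2\varepsilon.$$
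All losses are therefore distinct there, and the blocks are ordered as in the table. Each member of block 2 has probability at least $w_u$. By (7), (10) and (11), blocks 1, 2, 3 and 6 contribute to $\mathbb E_zY$ at least
$$(1-2\varepsilon)(\sqrt2-4\varepsilon)\bar\Phi_*p-(2+14\varepsilon)\frac\mu b-o(p)=\sqrt2\,\bar\Phi_*p\Big(1-\frac{c_*}c-O(\varepsilon)-o(1)\Big).$$
Since $c>c_*$, we can fix $\varepsilon$ so that this is eventually at least $c_1p$, with $c_1>0$ depending only on $c$.

Blocks 4 and 5 have $Y>0$ on $\mathcal E^+$. Using $\psi_\theta(y)\ge y-\theta y^2$ for $\theta>0$ and $|\theta y|\le1$, we obtain on $\mathcal E^+$
$$\mathbb E_z\psi_{\theta_+}(Y)\ge(c_1-3A\theta_+)p>0,\qquad\text{where }\theta_+:=\min\Big\{\frac13,\frac{c_1}{6A}\Big\}.$$

**Step 5 (Crossing the rest of the line).** Set $\theta_-=\alpha\theta_+$, which does not depend on $K$. At every $z$, one of blocks 4 and 5 has $Y\ge K/(9J)$. Both have $|Y|\le K$, and their total probability is at most $p$. By (12),
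$$\mathbb E_z\psi_{-\theta_-}(Y)\ge p\Big(\frac{q\varepsilon^2\Lambda_*}{2K^2}\,\psi_{-\theta_-}\Big(\frac K{9J}\Big)-K-A\Big).$$
The first term grows exponentially in $K$, so we can fix $K$ to make the right side positive. Finally, $\Delta|Y|\le\eta K\le\varepsilon$ whenever $\eta\le\eta_0:=\varepsilon/K$. Lemma 4, with $\rho=\varepsilon$, proves (b). ∎

### 2.4 Interpretation for the choice of $q$ and $k$

Theorems 1 and 2 and Remark 1 combine as follows.

**Corollary 1 (Breakdown number).** *If $\kappa\ge C$, $N>2$ and $r\le\lceil N/2\rceil$, the breakdown number lies between*
$$\min\{k-\ell,\ \lfloor s_*/24\rfloor\}\qquad\text{and}\qquad\min\{k-\ell,\ \max\{1,Cs_*\}\}.$$

**Corollary 2 (Optimal tuning).** *Let $C\le\kappa\le m$ and $r\le m/4$, and put*
$$s_{\max}:=\max\{m/\kappa,\ m^{4/5}\kappa^{-2/5}\}.$$
*With $q=1/2$ and $k=2\lceil s_{\max}\rceil$, the conclusion of Theorem 1 holds for all $s\le s_{\max}/96$. For every $(q,k)$ with $qm>2$, the breakdown number is at most $Cs_{\max}$.*

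*Proof.* We have $1\le s_{\max}\le m/8$. The stated choice therefore has $k\le4s_{\max}\le m/2$ and $\sigma^2\ge m^2/(40s_{\max})$. If $s_{\max}=m/\kappa$, then $s_*\ge s_{\max}/2$. Otherwise $m^2/\kappa=s_{\max}^{5/2}$, and $s_*^2\ge N\sigma/\kappa\ge s_{\max}^2/16$. In both cases Theorem 1 applies.

Conversely, if $k\le s_{\max}$, use Remark 1. If $k>s_{\max}$, then $\sigma\le m/\sqrt{s_{\max}}$. Hence $s_*\le s_{\max}$, and Theorem 2 applies. ∎

**Effect of the sample size.** At fixed $q$, the order of the breakdown number first grows linearly in $k$. When $m\ll\kappa^3$, it peaks at $k\asymp m^{4/5}\kappa^{-2/5}$ and then decreases, reaching $m/\kappa$ by $k=m$. The contrast is strongest for ill-conditioned problems. With $\kappa=m$, a bounded number of outliers can make full screening diverge for every step size. A sample of size $\Theta(m^{2/5})$ converges linearly on that same problem, and tolerates $\Theta(m^{2/5})$ outliers in general.

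**Comparison with loss separation.** The small-sample bounds of [1] improve with $k$ when every corrupted loss exceeds every good loss. Our examples show that this monotonicity does not survive without separation. They place the outliers just below the cutoff, and the good components that would correct them just above it.

## 3 Conclusions and Future Work

The robustness of Q$k$L-SGD is set by two quantities: the number $k-\ell$ of rejected samples and the standard deviation $\sigma$ of the cutoff rank. At fixed $q$, the first increases with $k$ and the second decreases. Balancing them gives the largest number of corruptions that any convergence theorem for this constant-step method can cover in the model of [1], up to a constant factor.

Three questions are not settled here. The exact constant is proved only for steps that are a small multiple of $1/L$, and it may change for larger steps. For convex outliers we show an exponential slowdown at small step sizes, but we do not determine the worst-case convergence time. Finally, the experiments in [1] often perform best at some $k<m$. Our bounds are worst-case, and it would be interesting to know whether the same mechanism explains that behavior on random data.
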